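# No Linear Speedup for ParaBlock++: Tight Worst-Case Rates on Smooth Convex Losses with Identical Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** ParaBlock++ splits a model into $s$ blocks. In each of $T$ global rounds, a cluster of $N$ clients trains one block for $E$ cluster rounds of $H$ local steps. We determine how far its $O(1/\sqrt T)$ convex guarantee can be improved. Consider $L$-smooth convex losses with initial distance $R$, client dissimilarity $\delta$, and unbiased gradient noise of variance $\sigma^2$. For $H\ge2$, let $\Delta\asymp\delta/E+\sigma/\sqrt{EH\min\{N,E\}}$, and assume $\Delta\le LR$. For every $s\ge2$, we construct an instance whose error is $\Omega(LR^2/T+\sqrt{L\Delta R^3/T})$ under all block orders and all learning rates up to $1/L$. For fixed $s$, we prove a matching upper bound when the clusters share one objective and the blocks read are not stale. Thus the worst-case rate remains $1/\sqrt T$ with exact gradients, improves only with the fourth root of the batch size, and stops improving in order once a cluster has $E$ clients. We also give a strongly convex counterpart, and a support vector machine on which the method does not converge to the minimizer.

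## I. Introduction

Federated learning (FL) over satellite networks must work with clients that have little computing power and little bandwidth. Two techniques reduce their load. Hierarchical FL lets nearby clients average their models at an edge server. Block coordinate descent (BCD) lets each client train only part of the model.

Wang and Tan [1] combine the two in ParaBlock++. Each cluster trains one block with the other blocks frozen and then transmits the result. For convex objectives they state a rate of $O(1/\sqrt T)$, up to a logarithm, which has the same exponent as stochastic gradient descent (SGD).

The exponent alone does not say what a system gains from more clients, larger batches, or more local steps. Without model partitioning, the answer is known. The $1/\sqrt T$ term of local SGD is the statistical error $\sigma R/\sqrt{NEHT}$, and client drift contributes only at order $T^{-2/3}$ [4], [5]. This property is called *linear speedup*. One might expect a sharper analysis to establish it for ParaBlock++.

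We show that it fails as soon as the model has two blocks. The clients training a block evaluate gradients at intermediate points that the other clusters never see. A coupling term can therefore push one block without exerting the opposite force on another. The resulting bias enters the error at first order.

Our contributions are as follows. Below, $\Delta$ is the drift parameter defined in (2).

- **Convex lower bound.** For $\Delta\le LR$, we prove an error bound of $\Omega(LR^2/T+\sqrt{L\Delta R^3/T})$. When $EH\ge2$, one instance works for all learning rates up to $1/L$, all block orders, and all delays. When $EH=1$, the bound holds for the cyclic order. The noise is independent but not identically distributed. For $H\ge2$, $N\ge4$, and constant learning rates, the part of the bound that does not decrease with $N$ also holds with i.i.d. additive noise.
- **Matching upper bound.** A linear warm-up attains this rate, up to a factor depending only on $s$, for identical cluster objectives and non-stale blocks. The proof does not assume bounded iterates.
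- **Strong convexity.** For $L/\mu\ge1000$, under the same orders and learning rates, the squared distance to the minimizer is $\Omega(\min\{R^2,L^2\Delta^2/(\mu^4T^2)\})$. For large $T$, identical clusters, and non-stale blocks, our upper bound consists of this term and the usual statistical term, up to logarithms.
- **A nonsmooth example.** For $H\ge2$, we give a regularized support vector machine (SVM) and a starting point from which the method stays away from the minimizer under all learning rates in $(0,1]$.

Section II reviews related work, and Section III specifies the algorithm. Section IV states the results, Section V discusses their consequences, and Section VI concludes. All proofs are in the appendices.

## II. Related Work

### A. Block Coordinate Descent

The analysis in [1] builds on the block stochastic gradient method of Xu and Yin [2], which corresponds to $E=H=N=1$. Their convex bound has a $1/\sqrt T$ term involving $L$ that is absent for SGD. They note that this makes their bound appear worse than that of SGD [2, Remark 5]. Theorem 1 shows that such a term is necessary.

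Deterministic cyclic BCD is analyzed in [7]. Known lower bounds for it concern the dependence on the number of blocks [8], [9]. The loss found here already occurs with two blocks and is caused by noise and client drift.

### B. Local Updates in Federated Learning

Woodworth, Patel, and Srebro [4] bound the error of heterogeneous local SGD. Glasgow, Yuan, and Ma [5] prove sharp lower bounds for it, and Patel et al. [6] refine these under second-order heterogeneity.

The closest earlier idea is the *iterate bias* of [5], in which zero-mean local fluctuations produce a biased gradient on a non-quadratic loss. We use this idea too. The new step is to make the bias act along a nearly flat direction that spans two blocks, which changes the exponent from $2/3$ to $1/2$. We also use Lasry–Lions regularization [12] and the classical device of assigning a new coordinate to each oracle call [15].

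### C. Federated Submodel Training

ParaBlock [3] obtains a linear speedup for nonconvex stationarity by using a separate server learning rate, which ParaBlock++ does not have. The methods studied in [10], [11] evaluate gradients at masked models and have a residual error caused by the masks. In ParaBlock++, every gradient is evaluated at a full model, so that source of error is absent.

## III. Hierarchical FL Problem Formulation

### A. Objective Functions

The model is $x=(x_1,\dots,x_s)$ with $s\ge2$, and $\nabla_i$ denotes the gradient in block $i$. There are $s$ clusters, each with $N$ equally weighted clients. Client $j$ has loss $f_j$, where we suppress the cluster index. The goal is to minimize a global loss $F$. We set the separable regularizers of [1] to zero.

### B. Hierarchical Update Rules

Let $K=EH$. At the start of global round $t\in\{0,\dots,T-1\}$, the blocks are assigned bijectively to the clusters. The cluster holding block $i$ freezes the other blocks, initializes its clients at $x_i^t$, and proceeds as follows.

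*1) Client update.* At step $k\in\{0,\dots,K-1\}$, client $j$ computes

$$
x_{i,j}^{t,k+1}=x_{i,j}^{t,k}-\alpha^t\Big(\nabla_i f_j\big(x_{i,j}^{t,k},\ \text{frozen blocks}\big)+\xi_{i,j}^{t,k}\Big), \tag{1}
$$

where $\xi_{i,j}^{t,k}$ is the gradient noise.

*2) Cluster update.* After every $H$ steps, the clients' copies of block $i$ are replaced by their average.

*3) Global update.* The last average is transmitted as $x_i^{t+1}$.

### C. Schedules and Outputs

A *schedule* specifies, at the start of each round, the assignment and the values to be frozen. Block $i'$ may be frozen at any $x_{i'}^\tau$ with $\tau\le t+1$. The choice $\tau=t+1$ requires block $i'$ to finish round $t$ first. This covers the sequential, shuffled, concurrent, and delayed updates described in [1].

A schedule is *non-stale* if always $\tau\in\{t,t+1\}$. It is *cyclic* if blocks $1,\dots,s$ are trained in that order, each reading the newest values.

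An *output* $\hat x$ is any point each of whose blocks is a convex combination of the local or transmitted values of that block. This includes the last iterate and the weighted average used in [1].

## IV. Convergence Analysis

### A. Notations

The results depend on the hierarchy through the drift parameter

$$
\Delta=\Delta_1+\Delta_2+\Delta_3,\qquad
\Delta_1=\frac{(H-1)\delta}{K},\quad
\Delta_2=\frac{\sigma\sqrt{H-1}}{K},\quad
\Delta_3=\frac{\sigma}{\sqrt{NK}}. \tag{2}
$$

The first two terms measure how far a client moves from its cluster average. The third measures how far noise moves that average during a round. For $H\ge2$,

$$
\Delta\asymp\frac{\delta}{E}+\frac{\sigma}{\sqrt{EH\min\{N,E\}}}.
$$

The letter $c$ denotes a positive absolute constant. We do not optimize constants.

### B. Assumptions

**Assumption 1** (Convexity). $F$ is convex and has a minimizer $x^*$ with $\|x^0-x^*\|\le R$.

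**Assumption 2** (Smoothness). Every $f_j$ has an $L$-Lipschitz gradient.

**Assumption 3** (Identical Clusters). In every cluster, $\frac1N\sum_jf_j=F$, and $\|\nabla_if_j(x)-\nabla_iF(x)\|\le\delta$ for all $i,j,x$. If $N=1$, we set $\delta=0$.

**Assumption 4** (Noise). Conditioned on everything computed before a local step, the noises of the $N$ clients at that step are independent, have mean zero, and have second moment at most $\sigma^2$.

Assumption 3 removes the inter-cluster heterogeneity allowed in [1]. The lower bounds therefore also apply to that larger class. The dimension is unrestricted.

### C. Convergence Results

**Theorem 1** (Lower bound for convex functions). Let $T\ge1$ and $\Delta\le LR$. Allow every schedule if $K\ge2$, and the cyclic schedule if $K=1$.

(a) There is an instance satisfying Assumptions 1–4, with convex client losses, such that

$$
F(\hat x)-F(x^*)\ \ge\ c\left(\frac{LR^2}{T}+\sqrt{\frac{L\Delta R^3}{T}}\right) \tag{3}
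$$

for every allowed schedule, all $\alpha^t\in(0,1/L]$, every realization of the noise, and every output.

(b) Let $H\ge2$ and $N\ge4$. Fix learning rates in $(0,1/L]$ with $\max_t\alpha^t\le\frac N4\min_t\alpha^t$. Then (3), with $\Delta_1+\Delta_2$ in place of $\Delta$, holds with probability at least $1/2$ on an instance with i.i.d. additive noise. Every sample loss of this instance is convex and $L$-smooth.

Part (a) holds along every sample path, so it also covers learning rates and schedules chosen adaptively between rounds.

**Theorem 2** (Matching upper bound). Suppose Assumptions 1–4 hold, $\Delta\le LR$, and the schedule is non-stale. Let

$$
\alpha^t=\frac{t+1}{T}\cdot\frac{\eta}{K},\qquad
\eta=\frac1{32}\min\left\{\frac1{sL},\sqrt{\frac{R}{sL\Delta T}}\right\}.
$$

Then $\hat x=\sum_{t<T}\alpha^tx^t/\sum_{t<T}\alpha^t$ satisfies

$$
\mathbb E[F(\hat x)]-F(x^*)\le256\max\left\{\frac{sLR^2}{T},\sqrt{\frac{sL\Delta R^3}{T}}\right\}.
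$$

**Theorem 3** (Strongly convex functions). Add the requirement that $F$ is $\mu$-strongly convex.

(a) If $L/\mu\ge1000$, there is an instance satisfying Assumptions 1–4 such that, for all schedules, learning rates, realizations, and outputs as in Theorem 1(a),

$$
\|\hat x-x^*\|^2\ge c\min\left\{R^2,\frac{L^2\Delta^2}{\mu^4T^2}\right\}.
$$

(b) Suppose Assumptions 1–4 hold and the schedule is non-stale. Let $\Lambda\ge1$, $T\ge64s\Lambda L/\mu$, and $\alpha^t=2\Lambda/(\mu KT)$. Then

$$
\mathbb E\|x^T-x^*\|^2\le\frac{2LR^2}{\mu}e^{-\Lambda}
+\frac{12s\Lambda\sigma^2}{\mu^2NKT}
+\frac{192s^2\Lambda^2L^2\Delta^2}{\mu^4T^2}.
$$

The last result concerns the hinge loss, the two-class case of the SVM loss used in the experiments of [1].

**Theorem 4** (Failure on an SVM). Let $s=N=2$ and $H\ge2$. There is an $\ell_2$-regularized linear SVM in $\mathbb R^3$, with identical clusters and three samples per client, and a starting point with the following property. With full-batch subgradients, where the hinge derivative is taken as zero at the kink, every output satisfies $\|\hat x-x^*\|\ge1/2$. This holds for all $E$ and $T$, every schedule, and all $\alpha^t\in(0,1]$.

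## V. Consequences for System Design

### A. Impact of Model Partitioning

For $H\ge2$ and convex client losses, one cluster running local SGD on an unpartitioned model has error [4]

$$
O\left(\frac{LR^2}{KT}+\frac{\sigma R}{\sqrt{NKT}}
+LR^2\Big(\frac{\Delta}{LRT}\Big)^{2/3}\right).
$$

With two blocks, Theorems 1 and 2 replace the last term by $LR^2(\Delta/(LRT))^{1/2}$. In particular, when $\delta>0$, the exponent $1/2$ in [1] cannot be improved even with exact gradients and identical clusters. The hard instance then has dimension $s+2$.

For strongly convex losses with exact gradients, Theorem 3 shows that the best dependence on $T$ in this setting is $T^{-2}$, up to logarithms.

### B. Impact of Clients Per Cluster and Batch Size

For $\delta=0$, $H\ge2$, and fixed $s$, the leading term is

$$
\Theta\left(\frac{\sqrt{L\sigma R^3}}{(EH\min\{N,E\})^{1/4}\sqrt T}\right).
$$

A batch of size $B$ divides $\sigma^2$ by $B$, so it reduces this term by only $B^{1/4}$. Increasing $N$ beyond $E$ gains at most a constant factor.

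### C. Impact of $E$ and $H$

The bound in [1, Theorem 1] has the form $\theta D\ln T/\sqrt T+R^2/(EH\theta\sqrt T)$, where $\theta$ scales the learning rate and $D$ contains a constant that is not given explicitly. If $D$ were independent of $H$, taking $\theta\propto H^{-1/2}$ would send the error to zero as $H\to\infty$. Theorem 1 rules this out, on instances whose iterates are bounded independently of $H$. The contribution of client dissimilarity decreases with $E$ but not with $H$.

### D. Gauss–Seidel versus Jacobi Updates

Take $E=H=N=1$, $s=2$, and $0<\sigma\le LR$. The concurrent (Jacobi) schedule is SGD, with error $O(LR^2/T+\sigma R/\sqrt T)$ [13]. For $T\ge(LR/\sigma)^2$, the worst-case error of the cyclic (Gauss–Seidel) schedule is larger by a factor $\Omega(\sqrt{LR/\sigma})$. This also shows why Theorem 1 must restrict the schedule when $K=1$.

## VI. Conclusion and Future Work

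For a fixed number of blocks, identical clusters, non-stale schedules, $EH\ge2$, and $\Delta\le LR$, we have determined the best worst-case convex rate of ParaBlock++ in all remaining parameters. Partitioning the model turns client drift into a leading-order error.

The lower bounds concern update rule (1), and other algorithms can avoid them. For example, identical clusters that evaluate all their gradients at $x^t$ run mini-batch SGD and recover the linear speedup. Our instances are also worst-case constructions and do not predict accuracy on a particular dataset.

Three questions remain open: the sharp dependence on $s$, the sharp rate with heterogeneous clusters, and whether $\Delta_3$ is needed in (3) when samples are i.i.d. and every sample loss is convex and $L$-smooth.

## Appendix A: Technical Lemmas

Except in Appendix E, we normalize $L=R=1$. Replacing $F(x)$ by $F(Rx)/(LR^2)$ divides $\sigma,\delta,\Delta$ by $LR$, divides $\mu$ by $L$, and multiplies $\alpha^t$ by $L$. Within a round, we write $\alpha=\alpha^t$ and $r=1-\alpha/8$.

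Lemma A.1 builds a smooth switch that detects distance from a set. Lemma A.2 finds a set that contains the transmitted states and is far from many local states. Lemma A.3 combines them into the hard instance. Lemma A.4 is used for the upper bounds.

**Lemma A.1** (Smooth switch). For every nonempty $Y\subset\mathbb R^n$ and $\ell>0$, there is a differentiable $\chi:\mathbb R^n\to[0,1]$ such that:

- $\chi(y)=0$ if $\operatorname{dist}(y,Y)\le\ell$, and $\chi(y)=1$ if $\operatorname{dist}(y,Y)\ge2\ell$;
- $\|\nabla\chi\|\le6/\ell$, and $\nabla\chi$ is $36/\ell^2$-Lipschitz.

*Proof.* Write $d(y)=\operatorname{dist}(y,Y)$. Following [12], set

$$
S(y)=\sup_w\left\{\tfrac12d(w)^2-\|y-w\|^2\right\}.
$$

Taking $w=y$ gives $S\ge d^2/2$. The inequality $d(w)\le d(y)+\|y-w\|$ gives $S\le d^2$.

The function $\psi(w)=\frac12\|w\|^2-\frac12d(w)^2=\sup_{u\in Y}\{\langle u,w\rangle-\frac12\|u\|^2\}$ is convex, and

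$$
S(y)=\|y\|^2-\min_w\left\{\psi(w)+\tfrac12\|w-2y\|^2\right\}.
$$

The minimum is a Moreau envelope evaluated at $2y$, so it is convex and $4$-smooth in $y$. Hence $S$ is $2$-smooth. Since $S\ge0$, we also have $\|\nabla S\|^2\le4S$.

Let $\omega(v)$ equal $0$ for $v\le1$, $2(v-1)^2$ on $[1,3/2]$, $1-2(2-v)^2$ on $[3/2,2]$, and $1$ for $v\ge2$. Put $\chi=\omega(S/\ell^2)$. The first property follows from $d^2/2\le S\le d^2$.

We have $|\omega'|\le2$ and $|\omega''|\le4$. The derivatives of $\chi$ vanish unless $S\le2\ell^2$, in which case $\|\nabla S\|^2\le8\ell^2$. Therefore $\|\nabla\chi\|\le2\sqrt8/\ell$, and $\|\nabla^2\chi\|\le(32+4)/\ell^2$ almost everywhere. Since $\nabla\chi$ is locally Lipschitz, the second property follows. ∎

For the next lemma, define a *reference process* $\bar y$ on a set of model coordinates. It starts at $0$ and follows Section III-B with the local step

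$$
\bar y\leftarrow r\bar y-\alpha(c_j+\xi), \tag{4}
$$

where $c_j$ is a fixed vector belonging to client $j$.

**Lemma A.2** (Separation). Consider the schedules allowed in Theorem 1. One can choose the coordinates of $\bar y$, vectors $c_j$ with $\sum_jc_j=0$ and $\|c_j\|\le\delta$, noise satisfying Assumption 4, and a set $Y\ni0$, all independently of the learning rates, so that the following hold for every realization.

(i) Every transmitted value $\bar y^t$ lies in $Y$.

(ii) Every round has a set of steps $\mathcal K$ with

$$
\sum_{k\in\mathcal K}r^{K-1-k}\ge\frac1{18}\sum_{k=0}^{K-1}r^{K-1-k}
$$

such that, at these steps, every client training block 2 evaluates its gradient at a value satisfying

$$
\operatorname{dist}(\bar y,Y)\ge\frac{\Delta}{18}\min\{K\alpha,1\}.
$$

The coordinates lie in block 2 if $K\ge2$, and in blocks 1 and 2 if $K=1$.

*Proof.* If $\Delta=0$, take $c_j=\xi=0$ and $Y=\{0\}$. Otherwise, let $\Delta_*\ge\Delta/3$ be the largest term in (2), and put $\bar\eta=\min\{K\alpha,1\}$. It suffices to obtain distance $\bar\eta\Delta_*/6$.

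*Weights.* For $n\in\{H,K\}$ with $n\ge2$, let $m=\min\{n,\lfloor4/\alpha\rfloor\}\ge2$. Then $r^i\ge1/2$ for $i\le m$, and

$$
\sum_{i<n}r^i\le\min\{n,8/\alpha\}\le3m.
$$

In a run of $n$ steps, any set of at least $m/3$ of the last $m$ steps therefore carries at least $1/18$ of the run's weight. Also, $m\ge n\min\{1,1/(K\alpha)\}$, which gives

$$
\alpha m\ge\frac{n\bar\eta}{K},\qquad
\alpha\sqrt m\ge\frac{\sqrt n\,\bar\eta}{K}. \tag{5}
$$

*Case 1: $\Delta_*=\Delta_1$.* Here $H,N\ge2$. Use two coordinates, no noise, $Y=\{0\}$, and

$$
c_j=\delta\big(\cos(2\pi j/N),\ \sin(2\pi j/N)\big).
$$

Every cluster average is $0$, which proves (i).

Take $n=H$, and let $\mathcal K$ contain the last $\lfloor m/2\rfloor\ge m/3$ steps of every cluster round. At least $\lceil m/2\rceil$ steps of the same cluster round precede each of them. Hence $\|\bar y\|\ge\alpha\delta m/4\ge\bar\eta\Delta_1/4$ by (5).

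*Construction for Cases 2 and 3.* Set $c_j=0$ and use one coordinate for each triple $(t,k,j)$. At step $k$ of round $t$, the noise of client $j$ is $\pm\sigma e_{t,k,j}$, with an independent fair sign. Let

$$
Y=\big\{u:\ |u_{t,k,j}|\le|u_{t,k',j'}|\ \text{ for all }t,j,j'\text{ and }k\le k'\big\}.
$$

Before round $t$, the coordinates $(t,\cdot,\cdot)$ are zero. At its end, their magnitudes are $\alpha\sigma r^{K-1-k}/N$. Later rounds multiply them by a common factor. This proves (i).

Suppose two coordinates $a,a'$ satisfy $\bar y_{a'}=0$ and $|u_{a'}|\ge|u_a|$ for all $u\in Y$. Then $(\bar y_a-u_a)^2+u_{a'}^2\ge\bar y_a^2/2$ for all $u\in Y$. For any collection of disjoint such pairs,

$$
\operatorname{dist}(\bar y,Y)^2\ge\tfrac12\sum_{(a,a')}\bar y_a^2. \tag{6}
$$

*Case 2: $\Delta_*=\Delta_2$.* Here $H\ge2$. Also $N\ge2$, because $\Delta_2<\Delta_3$ when $N=1$. Choose $m$ and $\mathcal K$ as in Case 1.

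At a step in $\mathcal K$, the last $\lceil m/2\rceil$ noise coordinates of client $j$ have not been averaged, so each has magnitude at least $\alpha\sigma/2$. Pair each with the coordinate of another client at the same step, which is still zero in the copy held by $j$. By (5) and (6), the distance is at least $\alpha\sigma\sqrt m/4\ge\bar\eta\Delta_2/4$.

*Case 3: $\Delta_*=\Delta_3$ and $K\ge2$.* Take $n=K$, $n'=\lceil m/4\rceil$, and

$$
\mathcal K=\{K-m+n',\dots,K-n'\}.
$$

This set contains $m-2n'+1\ge m/3$ of the last $m$ steps.

At step $k\in\mathcal K$, pair $(t,k',j')$ with $(t,k'+n',j')$ for $k-n'\le k'<k$ and all $j'$. The second coordinate of each pair is still zero. For each $k'$, the squares of the first coordinates sum over $j'$ to at least $\alpha^2\sigma^2/(4N)$, whether or not they have been averaged. By (5) and (6), the distance is at least $\alpha\sigma\sqrt{m/(32N)}\ge\bar\eta\Delta_3/6$.

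*Case 4: $K=1$.* Here $\Delta=\Delta_3$ and the schedule is cyclic. Set $c_j=0$. In each block $i\in\{1,2\}$, use coordinates $(i,t,j)$ and noise $\pm\sigma e_{i,t,j}$. Let

$$
Y=\big\{u:\ |u_{1,t,j}|=|u_{2,t,j}|\ \text{ for all }t,j\big\}.
$$

The magnitudes in the two blocks agree after every round, which proves (i). When block 2 evaluates its gradient in round $t$, coordinate $(1,t,j)$ has magnitude $\alpha\sigma/N$ and coordinate $(2,t,j)$ is zero. With $\mathcal K=\{0\}$, (6) gives distance at least $\alpha\sigma/\sqrt{2N}\ge\bar\eta\Delta_3/6$. ∎

**The hard instance.** Fix a slope $g>0$ and a starting level $\nu_0\in(0,1/2]$. Put

$$
b=18g,\qquad\ell=1000b.
$$

Let $\varphi:\mathbb R\to\mathbb R$ be convex and $1/4$-smooth, with

$$
\varphi(0)=\varphi'(0)=0,\qquad\varphi'(\nu_0+144g)\le g. \tag{7}
$$

Define $\beta$ by $\beta(0)=0$, with $\beta'=b$ on $[-\ell,\ell]$, $\beta'=0$ outside $[-2\ell,2\ell]$, and $\beta'$ linear in between. Then $|\beta|\le3b\ell/2$, $0\le\beta'\le b$, and $|\beta''|\le b/\ell$.

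Take the coordinates $y$, the vectors $c_j$, the noise, and $Y$ from Lemma A.2, and take $\chi$ from Lemma A.1. Add a scalar $q$ to block 1 and a scalar $p$ to block 2. Define

$$
\begin{aligned}
W(z,y)&=\tfrac1{16}\big(z^2+\|y\|^2\big)-\beta(z)\chi(y),\\
F&=\varphi(p)+W(p-q,y),\qquad f_j=F+\langle c_j,y\rangle.
\end{aligned} \tag{8}
$$

Every cluster has these same client losses. Start from $p=q=\nu_0$ and $y=0$. Each remaining block is a scalar with loss $x_i^2/2$ that starts and stays at zero.

Almost everywhere, the Hessian of $\beta(z)\chi(y)$ has diagonal blocks of norms at most $b/\ell$ and $54b/\ell$, and an off-diagonal block of norm at most $6b/\ell$. Its norm is at most $60b/\ell<1/16$. Thus $W$ is $1/16$-strongly convex and $3/16$-smooth.

Since $\chi$ vanishes near $0$, the minimum of $W$ is $W(0,0)=0$. It follows that $F$ and all $f_j$ are convex and $1$-smooth, that $x^*=0$ is a minimizer, and that

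$$
F(x)-F(x^*)\ge\varphi(p). \tag{9}
$$

Assumptions 1–4 therefore hold.

**Lemma A.3** (Slow descent). Let $\gamma=8g\min\{1,10^6g/\Delta\}$, with $\gamma=8g$ if $\Delta=0$. On instance (8), every local or transmitted value of $p$ during $T$ rounds is at least $\nu_0-T\gamma-8g$.

*Proof.* The local step for $y$ is (4) plus $\alpha$ times the corresponding block of $\beta\nabla\chi$, whose norm is at most $9b$. Since $r=1-\alpha/8$, induction shows that each block of $y-\bar y$ has norm at most $72b$. Averaging preserves this bound, so $\|y-\bar y\|<\ell$ at every gradient evaluation.

By Lemma A.2(i), block 1 always sees $\chi(y)=0$. Its step is therefore

$$
q\leftarrow rq+(1-r)p, \tag{10}
$$

where $p$ is a transmitted value.

Put $\nu_t=\nu_0-t\gamma$. We prove $p^t,q^t\ge\nu_t$ by induction. In round $t$, the value of $q$ read by block 2 is at least $\nu_t$. For $q^\tau$ with $\tau\le t$, this is the induction hypothesis. If block 2 reads $q^{t+1}$, then block 1 read some $p^\tau$ with $\tau\le t$, and (10) gives the claim.

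The local step for $p$ is

$$
\Phi(p,q,\chi)=p-\alpha\Big(\varphi'(p)+\tfrac18(p-q)-\chi\beta'(p-q)\Big).
$$

For $\alpha\le1$ and $\chi\in[0,1]$, this map is nondecreasing in each argument.

Let $\iota_k=1$ if all clients of block 2 see $\chi=1$ at step $k$, and let $\iota_k=0$ otherwise. Define

$$
w_0=0,\qquad w_{k+1}=rw_k+\alpha(b\iota_k-g).
$$

Then $-8g\le w_k\le144g$. Hence $\beta'(w_k)=b$, and $\varphi'(\nu_t+w_k)\le g$ by (7). Consequently,

$$
\Phi(\nu_t+w_k,\nu_t,\iota_k)\ge\nu_t+w_{k+1}.
$$

By monotonicity, every client has $p\ge\nu_t+w_k$ after $k$ steps. Averaging preserves this inequality. At the end of the round,

$$
w_K=\alpha g\sum_{k<K}r^{K-1-k}(18\iota_k-1).
$$

Suppose first that $\Delta\min\{K\alpha,1\}\ge10^6g$. At the steps in $\mathcal K$, Lemma A.2(ii) gives $\operatorname{dist}(\bar y,Y)\ge10^6g/18>3\ell$. Thus $\iota_k=1$ on $\mathcal K$, and $w_K\ge0$.

Otherwise, $w_K\ge-g\min\{K\alpha,8\}\ge-8g\min\{K\alpha,1\}\ge-\gamma$.

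In both cases $p^{t+1}\ge\nu_{t+1}$, and (10) gives $q^{t+1}\ge\nu_{t+1}$. The bound on local values follows from $w_k\ge-8g$. ∎

For the upper bounds, write $\|X\|_*=(\mathbb E\|X\|^2)^{1/2}$ and define

$$
\varepsilon_t=\mathbb E F(x^t)-F(x^*),\qquad
d_t=\|x^t-x^*\|_*,\qquad
G_t=\|\nabla F(x^t)\|_*.
$$

Also put $\eta_t=K\alpha^t$, $\zeta_t=2s\eta_t$, and $v=s\sigma^2/(NK)\le s\Delta^2$.

**Lemma A.4** (One round). Suppose Assumptions 1–4 hold, $F$ is $\mu$-strongly convex with $\mu\ge0$, the schedule is non-stale, and $\eta_t\le1/(32s)$ is deterministic. Then

$$
\varepsilon_{t+1}\le\varepsilon_t-\tfrac12\eta_tG_t^2+\eta_t\zeta_t\Delta^2, \tag{11}
$$

$$
d_{t+1}^2\le(1-\mu\eta_t)d_t^2-\eta_t\varepsilon_t
+2\eta_t\zeta_td_t(G_t+\Delta)+3\eta_t^2v+6\eta_t^2\zeta_t^2\Delta^2. \tag{12}
$$

*Proof.* We drop the subscript $t$. Let $D_i$ be the maximum of $\|u-x_i^t\|_*$, where $u$ ranges over $x_i^{t+1}$ and the local values at which block $i$ evaluates gradients. Put $D^2=\sum_iD_i^2$. Since the schedule is non-stale, every query point $x$ in the round satisfies $\|x-x^t\|_*\le D$.

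Decompose each stochastic gradient as

$$
\nabla_iF(x^t)+\nabla_i(f_j-F)(x^t)
+\big(\nabla_if_j(x)-\nabla_if_j(x^t)\big)+\xi.
$$

The second term cancels in completed cluster rounds and acts for at most $H-1$ further steps. The accumulated noise has norm at most $\sigma\sqrt{K/N}$ from completed cluster rounds and $\sigma\sqrt{H-1}$ from the current one. Therefore

$$
D_i\le\eta\big(\|\nabla_iF(x^t)\|_*+\Delta+D\big).
$$

Taking the Euclidean norm over $i$ and using $\eta\sqrt s\le1/2$ gives $D\le2\eta(G+\sqrt s\Delta)$.

The same decomposition yields $x^{t+1}=x^t-\eta(\nabla F(x^t)+e+\bar\xi)$. Here $\|e\|_*\le\sqrt sD\le\zeta(G+\Delta)$. The averaged noise $\bar\xi$ has mean zero given the start of the round, and $\|\bar\xi\|_*^2\le v$. In particular,

$$
\|x^{t+1}-x^t\|_*^2\le3\eta^2\big(2G^2+2\zeta^2\Delta^2+v\big). \tag{13}
$$

Smoothness gives

$$
\varepsilon_{t+1}\le\varepsilon_t-\eta G^2+\eta\zeta G(G+\Delta)
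+\tfrac12\|x^{t+1}-x^t\|_*^2.
$$

Now use (13), $\zeta\le1/16$, $\eta\le1/64$, $\zeta G\Delta\le G^2/4+\zeta^2\Delta^2$, and $\eta v\le\zeta\Delta^2/2$. This proves (11).

For (12), expand $\|x^{t+1}-x^*\|^2$. Apply (13), the bound on $e$, the inequality $\mathbb E\langle\nabla F(x^t),x^t-x^*\rangle\ge\varepsilon_t+\mu d_t^2/2$, and $6\eta^2G^2\le12\eta^2\varepsilon_t\le\eta\varepsilon_t$. ∎

## Appendix B: Proof of Theorem 1

*Part (a).* Use instance (8) with

$$
\nu_0=\frac12,\qquad
g=\max\left\{\frac1{64T},\frac1{8000}\sqrt{\frac\Delta T}\right\}\le\frac1{64}.
$$

Let $\varphi'(p)$ equal $p/4$ for $p\le4g$, $g$ on $[4g,3]$, and $g+(p-3)/4$ for $p\ge3$. Condition (7) holds because $\nu_0+144g<3$.

Whichever term defines $g$, we have $T\gamma\le1/8$. By Lemma A.3, every value of $p$ is at least $1/4$, and so is the $p$-coordinate of every output. By (9), the error is at least

$$
\varphi(1/4)=g/4-2g^2\ge g/5.
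$$

This proves (3).

*Part (b).* Lemma A.3 uses only properties (i) and (ii) of Lemma A.2. We verify them with $\Delta_1+\Delta_2$ in place of $\Delta$. If $\Delta_1\ge\Delta_2$, Case 1 applies and uses no noise.

Otherwise, let $y\in\mathbb R^M$ lie in block 2, where $M=(TKN)^2$. Set $c_j=0$ and draw each noise independently and uniformly from $\{\pm\sigma e_1,\dots,\pm\sigma e_M\}$. The sample losses $F+\langle\xi,y\rangle$ are convex and $1$-smooth. Let

$$
Y=\big\{u:\ \|u\|_\infty\le\sigma\max_t\alpha^t/N\big\}.
$$

By a union bound, with probability at least $1/2$ the $TKN$ draws for block 2 use distinct coordinates. On this event, (i) holds.

Choose $m$ and $\mathcal K$ as in Case 2. At each step in $\mathcal K$, every client has at least $m/2$ coordinates of magnitude at least $\alpha\sigma/2$. Every coordinate of a point in $Y$ has magnitude at most $\alpha\sigma/4$. By (5), the distance is at least

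$$
\frac{\alpha\sigma}{4}\sqrt{\frac m2}\ge\frac{\Delta_2}{6}\min\{K\alpha,1\}.
$$

This proves (ii), and the proof of (a) applies. ∎

*Remark 1 (Bounded iterates).* In part (a), $\varphi'(5)\ge1/2\ge b$, so $\Phi(5,5,1)\le5$. Monotonicity and (10) give $p,q\le5$. By (4), each block of $\bar y$ has norm at most $8\max\{\sigma,\delta\}$. Thus the bounded-iterate assumption of [1] holds, in the original units, with radius $O(R+(\sigma+\delta)/L)$.

*Remark 2 (Fixed datasets).* If the learning rates are fixed in advance, the noise in part (a) can be generated by sampling from fixed datasets. Add to each of blocks 1 and 2 a scalar $u$ with loss $u^2/4$ and initial value $1/4$. It decreases strictly at each local step, so its value identifies $(t,k)$. Only finitely many query points are reachable. Choose a smooth $\psi_j$ whose partial gradients at those points are the corresponding unsigned noise vectors of client $j$. Give that client the two sample losses $f_j\pm\psi_j$. Uniform sampling then reproduces the process above. These sample losses need not be convex or $L$-smooth, and [1] does not require them to be.

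## Appendix C: Proof of Theorem 2

Put $\zeta=2s\eta$. The choice of $\eta$ gives $\zeta\le1/16$ and $T\eta\zeta\Delta\le1/512$.

We prove $d_t\le2$ by induction. Suppose it holds for all $t<n$, where $n\le T$, and set

$$
A=\sum_{t<n}\eta_t\varepsilon_t,\qquad
P=\sum_{t<n}\eta_t\zeta_tG_t.
$$

Since $\Delta\le1$, the last two terms of (12) sum to at most $2\eta\zeta\Delta$. Summing (12) with $\mu=0$ gives

$$
d_n^2+A\le1+4P+\frac6{512}. \tag{14}
$$

Let $B_t=\sum_{\tau\le t}\eta_\tau$, so that $(t+1)\eta_t/2\le B_t\le T\eta$. Multiplying (11) by $B_t$ and summing by parts gives

$$
\frac12\sum_{t<n}B_t\eta_tG_t^2\le A+T^2\eta^2\zeta\Delta^2
\le A+\frac1{512^2\zeta}.
$$

The warm-up ensures that

$$
\sum_{t<n}\frac{\zeta_t^2\eta_t}{B_t}
\le\frac{2\zeta^2}{T^2}\sum_{t<n}(t+1)\le2\zeta^2.
$$

By the Cauchy–Schwarz inequality, $P^2\le4\zeta^2A+4\zeta/512^2$. Hence

$$
4P\le\frac{\sqrt A}{2}+\frac1{256}\le\frac A2+\frac18+\frac1{256}.
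$$

Substituting into (14) yields $d_n^2+A/2\le2$. This closes the induction and gives $A\le4$ at $n=T$. By convexity,

$$
\mathbb EF(\hat x)-F(x^*)\le\frac{A}{B_{T-1}}\le\frac8{T\eta}
=256\max\left\{\frac sT,\sqrt{\frac{s\Delta}{T}}\right\}.\qquad∎
$$

## Appendix D: Proof of Theorem 3

*Part (a).* The claim is trivial if $\Delta=0$. Otherwise, use instance (8) with

$$
\varphi(p)=\frac{3\mu}{2}p^2,\qquad
\nu_0=\min\left\{\frac12,\frac{\Delta}{1152\cdot10^6\mu^2T}\right\},\qquad
g=6\mu\nu_0.
$$

The function $F$ is $\mu$-strongly convex, because $W$ is $1/16$-strongly convex, $\mu\le1/1000$, and $p^2+q^2\le3p^2+2(p-q)^2$. Condition (7) holds since $3\mu(\nu_0+144g)=g/2+432\mu g\le g$.

We have $T\gamma\le8\cdot10^6Tg^2/\Delta\le\nu_0/4$ and $8g\le\nu_0/4$. By Lemma A.3, every output has $p\ge\nu_0/2$. Thus $\|\hat x-x^*\|^2\ge\nu_0^2/4$.

*Part (b).* Here $\eta_t=\eta=2\Lambda/(\mu T)\le1/(32s)$ and $\zeta=2s\eta$. Young's inequality gives

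$$
2\eta\zeta d_t(G_t+\Delta)\le\frac{\mu\eta}{2}d_t^2
+\frac{4\eta\zeta^2}{\mu}(G_t^2+\Delta^2).
$$

Let $V_t=d_t^2+16\zeta^2\varepsilon_t/\mu$. Add $16\zeta^2/\mu$ times (11) to (12), and use $G_t^2\ge2\mu\varepsilon_t$. We obtain

$$
V_{t+1}\le\Big(1-\frac{\mu\eta}{2}\Big)V_t+3\eta^2v
+\frac{\eta\zeta^2\Delta^2}{\mu}(4+16\zeta+6\mu\eta).
$$

The last factor is at most $6$, and $V_0\le1+8\zeta^2/\mu\le2/\mu$. Unrolling the recursion gives

$$
d_T^2\le\frac2\mu e^{-\mu\eta T/2}+\frac{6\eta v}{\mu}
+\frac{12\zeta^2\Delta^2}{\mu^2}.
$$

Substituting $\eta$, $\zeta$, and $v$ proves the claim. ∎

## Appendix E: Proof of Theorem 4

Exact block minimization is known to stall on nonseparable nonsmooth functions; see, e.g., [14]. A subgradient step, however, can cross a kink. In this example, client drift keeps every transmitted model on one side of the kink.

Let $x=(q,p,y)$, with blocks $q$ and $(p,y)$. Each cluster has two clients, labeled $+$ and $-$. Their feature vectors, multiplied by the class labels, are

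$$
a_1=(1,1,\tfrac12),\qquad a_2=(1,1,-\tfrac12),\qquad a_3^\pm=(0,0,\pm1).
$$

With $\mu=1/100$, the client losses are

$$
f_\pm(x)=\frac13\sum_{a\in\{a_1,a_2,a_3^\pm\}}\max\{0,1-\langle a,x\rangle\}
+\frac\mu2\|x\|^2.
$$

The minimizer of $F=(f_++f_-)/2$ is $x^*=(1/2,1/2,0)$. Indeed, the terms for $a_3^\pm$ cancel there, and giving weight $3\mu/4$ to each of the two hinges at their kinks produces a zero subgradient.

Start at $x^0=(0,2,0)$. We show by induction that $q$ remains $0$ and that every cluster round for block 2 ends with $y=0$ and $1<p\le3$. Call a sample *active* if $\langle a,x\rangle<1$.

Block 1 reads $p>1$ and $y=0$. At $q=0$, neither $a_1$ nor $a_2$ is active, so the partial derivative in $q$ is zero.

In block 2, the two clients have equal values of $p$ and opposite values of $y$. Their average therefore has $y=0$, and it suffices to follow client $+$ through one cluster round.

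For $y\ge0$, sample $a_1$ can be active only if $a_2$ is active. If $0\le y<1$, the next value of $y$ lies between $(1-\alpha\mu)y+\alpha/6$ and $4/3$. If $y\ge1$, the next value lies between $1-\alpha\mu-\alpha/6$ and $y$. Thus $\alpha/6\le y\le4/3$ after every local step.

The coordinate $p$ can increase only when $p<1+y/2\le5/3$, and then by at most $2/3$. Hence $p\le3$, and regularization lowers $p$ by at most $0.03\alpha$ per step. After the first step, $p>1-0.03\alpha$. At each later step, one of two cases occurs.

- If $a_2$ is active, the new value of $p$ exceeds $1-0.06\alpha+\alpha/3>1$.
- If $a_2$ is inactive, then $p\ge1+y/2\ge1+\alpha/12$, and the new value is at least $1+\alpha/12-0.03\alpha>1$.

Since $H\ge2$, the cluster round ends with $p>1$. This completes the induction. Every output has $q=0$, whereas $q^*=1/2$. ∎
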